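\documentclass[reqno]{amsproc}
\usepackage{amsmath,amssymb,tikz,geometry,hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\H}{\mathcal{H}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sv}{\operatorname{sv}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\swapnumbers
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\alph{enumi})}

\begin{document}

\title[Classical correlations without a Hilbert space model]{Classical correlations without a Hilbert space model on infinite causal structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
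Fritz defined classical and quantum correlations on any finite causal structure, conjectured that every classical correlation is quantum, and suggested that the finiteness assumption could be relaxed. The conjecture holds for finite structures. We show that it fails on the infinite line network, with binary outcomes and no settings. The pattern of ups and downs in a sequence of independent uniform random numbers cannot be produced by sources emitting density operators, whatever their dimensions and even without translation invariance. On a long finite line, reproducing this pattern accurately forces the middle source to have arbitrarily large entropy. Among locally finite tree networks, the conjecture holds exactly for those without a two-way infinite path.

We also determine which processes with finitely many outcomes have a hidden quantum Markov model of some dimension. For stationary and totally ergodic processes, these are exactly the weak Bernoulli ones.
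\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Since Bell's theorem, the comparison of classical and quantum correlations has mostly gone in one direction: one looks for quantum correlations without a classical explanation, and takes the opposite inclusion for granted. When Fritz~\cite{Fritz} extended both notions to arbitrary finite causal structures, he noticed that this inclusion needs an argument. A hidden variable may range over any measurable space, a quantum state is a density operator on a Hilbert space, and there is no evident way to turn the first into the second. He proved the inclusion for finite-valued hidden variables and stated the general case as~\cite[Conjecture~6.4]{Fritz}. He also suggested that the graph need not be finite~\cite[Section~2]{Fritz}, and discussed the infinite chain, whose classical models are hidden Markov models~\cite[Section~7]{Fritz}.

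For finite graphs the matter has since been settled. By~\cite[Theorem~4.4]{Fritz} and the partial proof of~\cite[Conjecture~4.5]{Fritz}, a classical correlation is a limit of deterministic functions of independent finite variables at the roots. Rosset, Gisin and Wolfe~\cite{RGW} bounded the number of values that such variables need. Compactness then gives an exact finite model, and hence a quantum one.

Two kinds of limits on quantum models are known beyond this. First, one density operator cannot supply infinitely many perfectly correlated fair bits; see~\cite{KSW,MV} for obstructions of this type, which involve infinitely many measurements or outcomes at one site. Second, there are simple stochastic processes which no \emph{finite-dimensional} quantum memory generates~\cite{FLW}. Neither applies to a network in which every party outputs a single bit and the dimensions are unrestricted.

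This paper has three aims.
\begin{enumerate}
\item We exhibit a classical correlation with no quantum model on the network of Figure~\ref{linefig}. Every source draws a uniform number in $[0,1]$, and every party reports which of its two numbers is larger. This is the descent process of combinatorics~\cite{BDF}. Its two halves share at most one bit of information, and each half alone has a model with finite hidden variables. We know of no earlier example of a classical but non-quantum correlation on a network with finite degrees and finite outcome sets.
\item We show that the effect is already visible on finite graphs. An accurate quantum model on a long line needs a middle source whose reduced states have only small eigenvalues. A lower bound on the dimension would not give this.
\item We locate the exact boundary of the inclusion for tree networks, and describe the quantum correlations on the infinite chain completely.
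\end{enumerate}

\begin{figure}
\centering
\begin{tikzpicture}[thick,scale=.95]
\tikzstyle{ev}=[circle,draw,minimum size=9mm,inner sep=0pt]
\foreach \i/\l in {0/{-2},1/{-1},2/{0},3/{1},4/{2}} \node[ev] (s\i) at (2.4*\i,0) {$s_{\l}$};
\foreach \i/\j/\l in {0/1/{-2},1/2/{-1},2/3/{0},3/4/{1}} {
 \node[ev] (a\i) at (2.4*\i+1.2,1.7) {$a_{\l}$};
 \draw[->] (s\i) -- (a\i); \draw[->] (s\j) -- (a\i); }
\node at (-1,.85) {$\cdots$}; \node at (10.6,.85) {$\cdots$};
\end{tikzpicture}
\caption{The line network $G_\infty$.}
\label{linefig}
\end{figure}

\subsection*{Summary and statement of results.}

Section~\ref{secnet} gives the definitions and states the main results, Theorem~\ref{finitethm} for finite lines and Theorem~\ref{mainthm} for the infinite one.

Section~\ref{sectransfer} turns a quantum model into a sequence of transfer operators with bounded Hilbert--Schmidt norm. Representations of this sort are familiar from the theory of one-dependent processes~\cite{AGKV,deValk}, and the norm bound is the kind of estimate behind the quantum Finner inequality~\cite{Finner}. The transfer operator of the classical model, whose spectrum we take from Elkies~\cite{Elkies}, attains the bound.

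Section~\ref{secrigid} contains the main work. Theorem~\ref{rigidthm} says that the observed probabilities determine every transfer operator up to isometries. If all the operators were equal, this would be an equality case of Weyl's inequality between eigenvalues and singular values~\cite{Weyl}. Since they may differ, we have to rule out that a deviation at one site is compensated further and further away. Rigidity has been used before in finite networks with loops~\cite{RB,SBB}, to prove non-classicality and to certify entanglement. Here there are no loops, and Section~\ref{secsource} uses rigidity to show that a source cannot have an eigenvalue of appreciable size.

Section~\ref{sectrees} shows that on a tree network, every classical correlation is quantum if and only if there is no two-way infinite path (Theorem~\ref{treethm}).

Section~\ref{secchain} treats the chain. By Theorem~\ref{chainthm}, a process has a hidden quantum Markov model if and only if the joint law of its past and future has a density with respect to the product of their laws. For stationary and totally ergodic processes this is the weak Bernoulli property (Corollary~\ref{wbcor}).

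\subsection*{Terminology and notation.}

As in~\cite{Fritz}, the outcome at a node $v$ is written $o[v]$. All outcome sets are finite. We write $\|T\|_2$ for the Hilbert--Schmidt norm of an operator and $\sv_1(T)\geq\sv_2(T)\geq\cdots$ for its singular values, padded with zeros. For vectors $x$ and $y$, the operator $z\mapsto\langle y,z\rangle x$ is denoted $xy^*$. The space $L^2=L^2[0,1]$ is real, and $\one$ is the constant function.

\subsection*{Disclaimer.}

``Quantum'' always has the meaning of~\cite{Fritz}: Hilbert spaces of any dimension, tensor products and trace class states. A framework that counts continuous classical systems as quantum systems contains our example by definition. The conjecture of~\cite{Fritz} was stated for finite graphs, and only its extension to infinite ones is refuted here. Our proof gives no explicit length for the line in Theorem~\ref{finitethm}. Finally, we do not classify networks with cycles.

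\section{Correlations on infinite networks}
\label{secnet}

\begin{defn}
A \textbf{network} is a countable directed graph with finite degrees whose nodes are divided into \textbf{sources} and \textbf{parties}, with every edge pointing from a source to a party.
\end{defn}

The definitions of~\cite{Fritz} apply without change. In a \textbf{classical model}, each source $s$ independently draws a variable $U_s$ from an arbitrary probability space. This variable determines $o[s]$, and each party draws its outcome from a conditional distribution given the variables of its parents. In a \textbf{quantum model}, each edge carries a Hilbert space. Each source draws its outcome and emits a density operator, depending on that outcome, on its outgoing edges. Each party applies a POVM to its incoming edges.

Every finite set of nodes has a finite causal past, so a model defines consistent finite marginals and hence a joint law of all outcomes. We call this law a classical or quantum \textbf{correlation}. A classical model with countably-valued variables becomes a quantum model upon using diagonal states and effects.

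The \textbf{line} $G_\infty$ has sources $s_n$ and parties $a_n$ for $n\in\Z$, where $a_n$ has the parents $s_n$ and $s_{n+1}$. The finite line $G_n$ consists of $a_{-n},\ldots,a_{n-1}$ and their parents.

\begin{defn}
Let $(U_n)_{n\in\Z}$ be independent and uniform on $[0,1]$. In the \textbf{descent correlation} the sources have trivial outcomes, and $o[a_n]$ equals $1$ if $U_n>U_{n+1}$ and $0$ otherwise.
\end{defn}

We use the same name for its marginal on $G_n$. The proof of the following result occupies Sections~\ref{sectransfer}--\ref{secsource}.

\begin{thm}
\label{finitethm}
For every $\delta>0$ there is $n\geq1$ with the following property. If a quantum model on $G_n$ reproduces the descent correlation up to total variation distance $1/n$, then the reduced state that $s_0$ sends to either of its children has all eigenvalues below $\delta$.
\end{thm}

In particular, these reduced states have entropy at least $\log(1/\delta)$.

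\begin{thm}
\label{mainthm}
The descent correlation on $G_\infty$ is classical but not quantum. In particular, it has no classical model with countably-valued hidden variables.
\end{thm}

\begin{proof}
It is classical by construction. A quantum model would restrict to an exact model on every $G_n$, always with the same state at $s_0$. By Theorem~\ref{finitethm}, the reduced states of $s_0$ would have no positive eigenvalue, which is impossible for a density operator.
\end{proof}

\begin{rem}
\label{nearmiss}
The descent correlation comes close to being quantum in several ways.
\begin{enumerate}
\item It is a limit in total variation of correlations with finite hidden variables. Indeed, rounding each $U_n$ down to a multiple of $\eps2^{-|n|}$ changes some outcome with probability at most $12\eps$. So Theorem~\ref{mainthm} cannot be improved to a positive distance.
\item Its restriction to either half of the line has an exact model with finite hidden variables, by Theorem~\ref{treethm}.
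\item The outcomes to the left of $a_0$ are independent of those to its right. Hence the two halves have mutual information at most one bit, and the process has a hidden quantum Markov model by Theorem~\ref{chainthm}.
\end{enumerate}
\end{rem}

\section{Transfer operators}
\label{sectransfer}

Say that $a_n$ \textbf{zigzags} if $o[a_n]\equiv n \bmod 2$. After replacing $U_n$ by $1-U_n$ for odd $n$, this is the event $U_n+U_{n+1}<1$. Let $R$ be the operator on $L^2$ whose kernel is the indicator of $\{x+y<1\}$. In the descent correlation, any $k$ consecutive parties all zigzag with probability
\[
m_k:=\langle\one,R^k\one\rangle .
\]
The functions $\phi_j(x)=(-1)^{j-1}\sqrt2\cos\big((2j-1)\pi x/2\big)$ for $j\geq1$ form an orthonormal basis of $L^2$. Integration gives, as in~\cite{Elkies},
\[
R\phi_j=\lambda_j\phi_j,\qquad \langle\one,\phi_j\rangle=\sqrt{w_j},\qquad\text{where}\quad
\lambda_j=\frac{2(-1)^{j-1}}{(2j-1)\pi},\quad w_j=2\lambda_j^2 .
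\]
We put $\mu_j:=|\lambda_j|$. Then
\begin{equation}
\label{moments}
m_k=\sum_j w_j\lambda_j^k,\qquad \sum_j w_j=1,\qquad w_j\leq j^{-2},\qquad \|R\|_2^2=m_1=\tfrac12 .
\end{equation}
The $\lambda_j$ are distinct and the $w_j$ are positive, so the vectors $R^k\one$ span a dense subspace of $L^2$.

Now take any quantum model on a finite or infinite line, with binary outcomes at the parties and trivial outcomes at the sources. We purify each source and hand the purifying system to one of its children, who ignores it. At the two ends of a finite line, the purifying system is left aside. After restricting to Schmidt supports, $s_n$ emits
\[
\sum_i\sqrt{p_{n,i}}\,|i\rangle|i\rangle\in\H_n\otimes\H_n,\qquad p_{n,1}\geq p_{n,2}\geq\cdots>0 ,
\]
where $\H_n$ is separable. Its reduced states are $\rho_n=\sum_ip_{n,i}|i\rangle\langle i|$, and we take transposes in this basis. Let $E_n$ be the effect on $\H_n\otimes\H_{n+1}$ for the event that $a_n$ zigzags, and let $\pi_n$ be the probability of this event.

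Let $\L_n$ be the real Hilbert space of self-adjoint Hilbert--Schmidt operators on $\H_n$. It contains the unit vector $e_n:=\rho_n^{1/2}$, which is fixed by the orthogonal maps $Z_n^t(X):=\rho_n^{it}X\rho_n^{-it}$. Define $T_n:\L_n\to\L_{n+1}$ by
\[
\langle Y,T_nX\rangle=\tr\big(\hat E_n(X^{\mathsf T}\otimes Y)\big),\qquad
\hat E_n:=(\rho_n\otimes\rho_{n+1})^{1/4}E_n(\rho_n\otimes\rho_{n+1})^{1/4}.
\]
The same formula with $1-E_n$ in place of $E_n$ gives $\bar T_n:=e_{n+1}e_n^*-T_n$.

\begin{lem}
\label{transferlem}
These operators have the following properties.
\begin{enumerate}
\item The parties $a_n,\ldots,a_{n+k-1}$ all zigzag with probability $\langle e_{n+k},T_{n+k-1}\cdots T_ne_n\rangle$.
\item We have $\|T_n\|_2^2\leq\pi_n$ and $\|Z_{n+1}^tT_nZ_n^t-T_n\|_2^2\leq8t^2\big(\pi_n-\|T_n\|_2^2\big)$.
\item Both $T_n$ and $\bar T_n$ are limits in $\|\cdot\|_2$ of finite sums of maps $X\mapsto KXK^*$, with each $K$ a Hilbert--Schmidt operator.
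\end{enumerate}
\end{lem}

\begin{proof}
(a) Suppose that the left input of $a_n$ is in the unnormalized state $\omega=\rho_n^{1/4}X^{\mathsf T}\rho_n^{1/4}$, whose trace is $\langle e_n,X\rangle$. Then $E_n$ acts on the right input as the effect $F=\tr_{\H_n}\big((\omega\otimes1)E_n\big)$, and $T_nX=\rho_{n+1}^{1/4}F\rho_{n+1}^{1/4}$. This leaves the left input of $a_{n+1}$ in the state
\[
\rho_{n+1}^{1/2}F^{\mathsf T}\rho_{n+1}^{1/2}=\rho_{n+1}^{1/4}(T_nX)^{\mathsf T}\rho_{n+1}^{1/4}.
\]
Start from $X=e_n$ and iterate.

(b) Let $r_\alpha$ be the eigenvalues of $\rho_n\otimes\rho_{n+1}$, and $E_{\alpha\beta}$ the entries of $E_n$ in the product basis. Then $\|T_n\|_2^2=\|\hat E_n\|_2^2=\sum\sqrt{r_\alpha r_\beta}\,|E_{\alpha\beta}|^2$. Since $E_n^2\leq E_n$, we have $\sum r_\alpha|E_{\alpha\beta}|^2\leq\pi_n$, and therefore
\[
\sum_{\alpha,\beta}\big(\sqrt{r_\alpha}-\sqrt{r_\beta}\big)^2|E_{\alpha\beta}|^2\leq2\big(\pi_n-\|T_n\|_2^2\big).
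\]
This gives the first claim. Passing from $T_n$ to $Z_{n+1}^tT_nZ_n^t$ multiplies the entries of $\hat E_n$ by $(r_\alpha/r_\beta)^{it}$. The inequality $\sqrt{xy}\,|\log(x/y)|\leq|x-y|$ shows that
\[
\sqrt{r_\alpha r_\beta}\,\big|(r_\alpha/r_\beta)^{it}-1\big|^2\leq4t^2\big(\sqrt{r_\alpha}-\sqrt{r_\beta}\big)^2,
\]
which gives the second claim.

(c) The positive operator $\hat E_n$ is a sum of operators $|\xi\rangle\langle\xi|$ converging in $\|\cdot\|_2$. The term with $\xi=\sum K_{li}|i\rangle|l\rangle$ contributes the map $X\mapsto KXK^*$. The same applies to $1-E_n$.
\end{proof}

\section{Rigidity}
\label{secrigid}

In this section we keep only two features of the transfer operators. A \textbf{zigzag system} consists of real Hilbert spaces $\L_n$, unit vectors $e_n\in\L_n$ and operators $T_n:\L_n\to\L_{n+1}$, for all $n\in\Z$, such that
\[
\|T_n\|_2^2\leq\tfrac12,\qquad\langle e_{n+k},T_{n+k-1}\cdots T_ne_n\rangle=m_k\qquad(n\in\Z,\ k\geq0).
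\]

\begin{thm}
\label{rigidthm}
For every zigzag system there are linear isometries $W_n:L^2\to\L_n$ with $e_n=W_n\one$ and $T_n=W_{n+1}RW_n^*$ for all $n$.
\end{thm}

The vectors reaching $\L_n$ from the left and from the right are
\[
u_k(n):=T_{n-1}\cdots T_{n-k}e_{n-k},\qquad v_k(n):=T_n^*\cdots T_{n+k-1}^*e_{n+k}.
\]
They satisfy $\langle u_k(n),v_l(n)\rangle=m_{k+l}$. We first reduce the theorem to a statement about singular values.

\begin{lem}
\label{exactlem}
Theorem~\ref{rigidthm} holds for zigzag systems with $\sv_j(T_n)=\mu_j$ for all $j$ and $n$.
\end{lem}

\begin{proof}
Since $\|T_n\|=\mu_1$, the following weak limits exist along a fixed free ultrafilter in $k$ and have norm at most one:
\[
y_n:=\lim_k\lambda_1^{-(k+n)}u_{k+n}(n),\qquad z_n:=\lim_k\lambda_1^{-(k-n)}v_{k-n}(n).
\]
They satisfy $T_ny_n=\lambda_1y_{n+1}$ and $T_n^*z_{n+1}=\lambda_1z_n$. By~\eqref{moments},
\begin{equation}
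\label{three}
\langle y_n,e_n\rangle=\langle z_n,e_n\rangle=\langle y_n,z_n\rangle=w_1 .
\end{equation}
The norm $\|y_n\|$ is nonincreasing in $n$ and $\|z_n\|$ is nondecreasing, so both converge as $n\to\pm\infty$.

Let $g_n$ be a unit vector with $\|T_ng_n\|=\mu_1$. The component $y_n'$ of $y_n$ orthogonal to $g_n$ satisfies
\[
(\mu_1^2-\mu_2^2)\|y_n'\|^2\leq\mu_1^2\big(\|y_n\|^2-\|y_{n+1}\|^2\big).
\]
Hence $y_n=\alpha_ng_n+o(1)$ as $|n|\to\infty$, for bounded scalars $\alpha_n$. The same estimate for $T_n^*$ shows that $z_{n+1}$ is within $o(1)$ of a multiple of $T_ng_n$, so that $z_n=\alpha'_ng_n+o(1)$. Now~\eqref{three} gives $\alpha_n/\alpha'_n\to1$ and $\alpha_n\alpha'_n\to w_1$. The monotone sequences $\|y_n\|^2$ and $\|z_n\|^2$ thus tend to $w_1$ at both ends, and so they are constant. Using~\eqref{three} again, $y_n=z_n$ for all $n$.

The unit vectors $f_1(n):=y_n/\sqrt{w_1}$ therefore satisfy, for $j=1$,
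\begin{equation}
\label{modes}
T_nf_j(n)=\lambda_jf_j(n+1),\qquad T_n^*f_j(n+1)=\lambda_jf_j(n),\qquad\langle e_n,f_j(n)\rangle=\sqrt{w_j}.
\end{equation}
Restrict the $T_n$ to the orthogonal complements of these vectors, and project the $e_n$ there. This removes $\mu_1$ from the singular values and the term $j=1$ from~\eqref{moments}, so the argument can be repeated. We obtain orthonormal vectors $f_j(n)$ satisfying~\eqref{modes} for all $j$. Put $W_n\phi_j:=f_j(n)$. Then $e_n=W_n\one$ because $\sum w_j=\|e_n\|^2$, and $T_n=W_{n+1}RW_n^*$ because $\sum\lambda_j^2=\|T_n\|_2^2$.
\end{proof}

For a general zigzag system, we measure the deviation at $n$ by
\[
x_j(n):=\frac{\sv_j(T_n)}{\mu_j}-1,\qquad D(n):=\sum_jw_jx_j(n)^2 .
\]
The norm bound reads $\sum_jw_j(1+x_j(n))^2\leq1$. Together with $x_j(n)\geq-1$, it gives
\begin{equation}
\label{budget}
\sum_jw_jx_j(n)\leq-\tfrac12D(n),\qquad D(n)\leq2 .
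\end{equation}
Our task is to prove $D=0$.

\begin{lem}
\label{gramlem}
If $D(n)\to0$ as $|n|\to\infty$, then for all $k$ and $l$, both $\langle u_k(n),u_l(n)\rangle$ and $\langle v_k(n),v_l(n)\rangle$ tend to $m_{k+l}$ as $|n|\to\infty$.
\end{lem}

\begin{proof}
Let $|n_\nu|\to\infty$, and take an ultraproduct of the systems shifted by $n_\nu$. By Lemma~\ref{ultralem}(a), this is a zigzag system with singular values $\mu_j$. By Lemma~\ref{exactlem}, it has $u_k(0)=v_k(0)=W_0R^k\one$. So $m_{k+l}$ is the only limit point of the inner products in question.
\end{proof}

By~\eqref{budget}, any deviation makes the singular values too small on average. The next lemma says that they cannot be too small, because long runs of zigzags must have the right probabilities. We sum the $j$th singular value over an interval $[-b_j,b_j)$ which shrinks as $j$ grows.

\begin{lem}
\label{volumelem}
Fix $0<\theta\leq1/6$ and an integer $J\geq0$. For a positive even integer $N\geq J/\theta$, put
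\[
b_j:=\begin{cases}N&\text{if }j\leq J,\\ \text{the largest even integer}\leq N-N^{1/3}(j/\theta)^{2/3}&\text{if }J<j\leq\theta N,\\0&\text{if }j>\theta N.\end{cases}
\]
Consider the inequality
\begin{equation}
\label{volume}
\sum_jw_j\sum_{n=-b_j}^{b_j-1}x_j(n)\geq-\eps(\theta,J),\qquad\eps(\theta,J):=37\theta+\sum_{j>J}w_j\log\frac1{w_j}.
\end{equation}
If $J=0$, it holds for all $N$. If $D(n)\to0$ as $|n|\to\infty$, then for any $J$ it holds for all sufficiently large $N$.
\end{lem}

\begin{proof}
We start with the first $J$ indices; for $J=0$ this paragraph is empty. Put $c_j:=c+2(J-j)$ for $j\leq J$, where $c$ is even and positive. For $h\leq J$ let
\[
\Gamma_h:=\Big\|\bigwedge_{j\leq h}u_{c_j}(-N)\Big\|\cdot\Big\|\bigwedge_{j\leq h}v_{c_j}(N)\Big\|,\qquad\Gamma_0:=1 .
\]
By Lemma~\ref{gramlem} and the Cauchy--Binet formula,
\[
\lim_{N\to\infty}\Gamma_h=\det(m_{c_i+c_j})_{i,j\leq h}=\sum_{|I|=h}\Big(\prod_{i\in I}w_i\Big)\det\big(\mu_i^{c_j}\big)_{i\in I,\,j\leq h}^2 .
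\]
The term of $I$ depends on $c$ only through the factor $\prod_{i\in I}\mu_i^{2c}$. As $c\to\infty$, the sum is therefore asymptotic to its term $I=\{1,\ldots,h\}$, which is nonzero. We fix $c$ so large that, for all large $N$ and all $h\leq J$,
\begin{equation}
\label{gammabound}
\Gamma_h\leq e^{\theta}\Big(\prod_{j\leq h}w_j\Big)\det\big(\mu_i^{c_j}\big)_{i,j\leq h}^2 .
\end{equation}

Define even exponents by $\beta_j:=N+c_j$ for $j\leq J$ and $\beta_j:=b_j$ for $J<j\leq\theta N$. The concave function $t\mapsto N^{1/3}(t/\theta)^{2/3}$ has derivative $2\ell_j$ at $t=j$, where
\[
\ell_j:=\frac{(\theta N/j)^{1/3}}{3\theta}\geq2\qquad(j\leq\theta N).
\]
Rounding loses at most $2$. So for $i<j$ and $J<j\leq\theta N$ we have
\begin{equation}
\label{gaps}
\beta_i-\beta_j\geq2(j-i)\ell_j-2\geq(j-i)\ell_j .
\end{equation}

Now fix $k\leq\theta N$, put $h:=\min(k,J)$, and consider
\[
\mathbf u:=\bigwedge_{j\leq k}u_{\beta_j}(0),\qquad\mathbf v:=\bigwedge_{j\leq k}v_{\beta_j}(0).
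\]
We bound $\langle\mathbf u,\mathbf v\rangle=\det(m_{\beta_i+\beta_j})_{i,j\leq k}$ from both sides. By~\eqref{moments}, this matrix is a sum of positive semidefinite matrices of rank one. Keeping only the first $k$ of them gives
\[
\langle\mathbf u,\mathbf v\rangle\geq\Big(\prod_{j\leq k}w_j\Big)\Delta_k^2,\qquad\Delta_k:=\det\big(\mu_i^{\beta_j}\big)_{i,j\leq k}.
\]
By~\eqref{gaps} and Lemma~\ref{vandermonde},
\[
\Delta_k^2\geq\Delta_h^2\prod_{h<j\leq k}\mu_j^{2b_j}e^{-4j/\ell_j},\qquad
\Delta_h^2=\det\big(\mu_i^{c_j}\big)_{i,j\leq h}^2\prod_{j\leq h}\mu_j^{2b_j}.
\]

For the upper bound, build $\mathbf u$ from left to right. Start with $\bigwedge_{j\leq h}u_{c_j}(-N)$, apply $T_{-N},\ldots,T_{-1}$ in turn, and adjoin the factor $e_{-b_j}$ on reaching the site $-b_j$, for $h<j\leq k$. Adjoining a unit vector does not increase the norm. Applying $T_n$ to a wedge of $r$ vectors multiplies the norm by at most $\sv_1(T_n)\cdots\sv_r(T_n)$. Building $\mathbf v$ from right to left in the same way, we obtain
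\[
\langle\mathbf u,\mathbf v\rangle\leq\Gamma_h\prod_{j\leq k}\ \prod_{n=-b_j}^{b_j-1}\sv_j(T_n).
\]

Compare the two bounds, using~\eqref{gammabound} and $\log(1+x)\leq x$. For every $k\leq\theta N$ this gives
\[
\sum_{j\leq k}\ \sum_{n=-b_j}^{b_j-1}x_j(n)\geq-\theta-\sum_{J<j\leq k}\Big(\log\frac1{w_j}+\frac{4j}{\ell_j}\Big).
\]
Add these inequalities with the weights $w_k-w_{k+1}$ for $k<\lfloor\theta N\rfloor$ and $w_k$ for $k=\lfloor\theta N\rfloor$. The index $j$ then receives total weight $w_j$. Since
\[
\sum_{j\leq\theta N}w_j\frac{4j}{\ell_j}\leq12\theta\,(\theta N)^{-1/3}\sum_{j\leq\theta N}j^{-2/3}\leq36\theta,
\]
the result is~\eqref{volume}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rigidthm}]
Put $S(M):=\sum_{n=-M}^{M-1}D(n)$. We average~\eqref{volume} over the $M$ even numbers $N$ in $(2M,4M]$. Let $q_j(n)$ be the fraction of these $N$ for which $n$ lies in $[-N,N)$ but not in $[-b_j,b_j)$.

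We always have $N-b_j\leq t_j+2$, where $t_j:=(4M)^{1/3}(j/\theta)^{2/3}\geq4$. So at most $t_j$ values of $N$ contribute to $q_j(n)$, and $q_j(n)\leq\min\{1,2(j/\theta M)^{2/3}\}$. Hence
\[
\sum_jw_jq_j(n)^2\leq4(\theta M)^{-4/3}\sum_{j\leq\theta M}j^{-2/3}+\sum_{j>\theta M}j^{-2}\leq\frac{16}{\theta M}.
\]
If all the intervals in~\eqref{volume} were $[-N,N)$, its left-hand side would be at most $-S(2M)/2$ by~\eqref{budget}. The averaged correction is $-\sum_n\sum_jw_jq_j(n)x_j(n)$, which we bound by the Cauchy--Schwarz inequality in $j$. Thus, whenever~\eqref{volume} holds for all these $N$,
\begin{equation}
\label{averaged}
\tfrac12S(2M)\leq\eps(\theta,J)+\frac4{\sqrt{\theta M}}\sum_{n=-4M}^{4M-1}\sqrt{D(n)} .
\end{equation}

We use this twice. First take $J=0$ and $\theta=1/6$. Then $S(2M)\leq C\big(1+\sqrt{S(4M)}\big)$ for all $M$, with a constant $C$. If $S$ were unbounded, we would get $S(4M)\geq4S(2M)$ for all large $M$. This contradicts the bound $S(M)\leq4M$ from~\eqref{budget}. So $D$ is summable.

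In particular $D(n)\to0$, and~\eqref{averaged} now holds for every $\theta$ and $J$ once $M$ is large. Its last term tends to zero as $M\to\infty$: split off finitely many $n$ and apply the Cauchy--Schwarz inequality to the rest. Therefore
\[
\sum_{n\in\Z}D(n)\leq2\eps(\theta,J).
\]
Letting $\theta\to0$ and $J\to\infty$ gives $D=0$, and Lemma~\ref{exactlem} applies.
\end{proof}

\section{What does a source have to carry?}
\label{secsource}

Theorem~\ref{rigidthm} places a copy of $L^2[0,1]$ inside each $\L_n$. This alone is no contradiction, since $\L_n$ may be infinite-dimensional. We now use complete positivity. The guiding classical fact is that a chain of comparisons $x_1<x_2<\cdots$ can never return to its starting point.

\begin{proof}[Proof of Theorem~\ref{finitethm}]
Suppose that the theorem fails for some $\delta$. Then for every $\nu$ there is a model on $G_\nu$ of accuracy $1/\nu$ in which one reduced state of $s_0$ has an eigenvalue at least $\delta$. We give the purifying system of $s_0$ to the other child. In the notation of Section~\ref{sectransfer}, with a superscript for the model, this means $p^\nu_{0,1}\geq\delta$.

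All limits in $\nu$ are taken along a free ultrafilter, and symbols without a superscript denote ultraproducts as in Appendix~\ref{appultra}. By Lemmas~\ref{transferlem} and~\ref{ultralem}(a), the data $(\L_n,e_n,T_n)$ form a zigzag system. Theorem~\ref{rigidthm} provides isometries $W_n$. In particular,
\begin{equation}
\label{saturate}
\tfrac12=\|T_n\|_2^2\leq\lim_\nu\|T_n^\nu\|_2^2\leq\lim_\nu\pi_n^\nu=\tfrac12 .
\end{equation}

Put $p_i:=\lim_\nu p_{0,i}^\nu$, padding with zeros. Since $p_1\geq\delta$ and $\sum p_i\leq1$, there is a finite $d$ with $p_1=\cdots=p_d>p_{d+1}$. Let $Q^\nu$ be the projection onto the first $d$ basis vectors of $\H_0^\nu$. Define orthogonal projections on $\L_0^\nu$ by
\[
\Pi_1^\nu X:=Q^\nu XQ^\nu,\qquad\Pi_2^\nu X:=(1-Q^\nu)X(1-Q^\nu),\qquad\Pi_\times^\nu:=1-\Pi_1^\nu-\Pi_2^\nu .
\]
We identify the ranges of $\Pi_1^\nu$ and $\Pi_1$ with the Hermitian $d\times d$ matrices.

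\smallskip
\emph{Step 1: the off-diagonal blocks vanish.} By~\eqref{saturate} and Lemma~\ref{transferlem}(b), the difference $Z_{n+1}^{\nu,t}T_n^\nu Z_n^{\nu,t}-T_n^\nu$ tends to zero uniformly for $|t|\leq1$. The vectors $e_n^\nu$ are fixed by $Z_n^{\nu,t}$, so induction on $k$ gives
\[
\lim_\nu\ \sup_{|t|\leq1}\big\|Z_n^{\nu,t}u_k^\nu(n)-u_k^\nu(n)\big\|=0\qquad\text{for all }n\text{ and }k.
\]
The map $Z_0^{\nu,t}$ multiplies the $(i,i')$ entry of a matrix by $e^{it\omega}$, where $\omega=\log(p_{0,i}^\nu/p_{0,i'}^\nu)$. For $i\leq d<i'$ these frequencies stay bounded away from zero. So does $\int_0^1|e^{it\omega}-1|^2\,dt=2(1-\sin\omega/\omega)$. Integrating over $t$ therefore shows $\Pi_\times u_k(0)=0$. The vectors $u_k(0)=W_0R^k\one$ span a dense subspace of the range of $W_0$, and hence $\Pi_\times W_0=0$.

\smallskip
\emph{Step 2: certain traces vanish.} Put $A^\nu:=(\bar T_0^\nu)^*T_0^\nu$. Then $A=W_0BW_0^*$ with $B=(\one\one^*-R)R$. The kernel of $B$ at $(z,x)$ is the length of $\{y:x+y<1<z+y\}$, namely $(z-x)_+$. Consequently
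\begin{equation}
\label{volterra}
B^m\text{ has the kernel }\frac{(z-x)_+^{2m-1}}{(2m-1)!}\qquad(m\geq1).
\end{equation}
Write the trace of $B^m$ as the integral of a cyclic product of its $2m$ Hilbert--Schmidt kernels. The integrand vanishes unless $x_1<x_2<\cdots<x_m<x_1$. So $\tr A^m=\tr B^m=0$.

By Step 1 we have $A=(\Pi_1+\Pi_2)A$. For all positive integers $k_1,\ldots,k_r$, it follows that
\begin{equation}
\label{expansion}
0=\tr A^{k_1+\cdots+k_r}=\sum_{i_1,\ldots,i_r\in\{1,2\}}\tr\big(\Pi_{i_1}A^{k_1}\cdots\Pi_{i_r}A^{k_r}\big).
\end{equation}
By~\eqref{saturate} and Lemma~\ref{ultralem}(b,c), each summand is the limit of the corresponding trace in the $\nu$th model. By Lemma~\ref{transferlem}(c), the operator in that model is a trace norm limit of finite sums of maps $X\mapsto KXK^*$ with $K$ of trace class. Such a map has trace $|\tr K|^2$. Hence all summands in~\eqref{expansion} are nonnegative, and all of them vanish.

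\smallskip
\emph{Step 3: there is a state that never returns.} The maps $\Phi_m:=\Pi_1A^m\Pi_1$ are limits of completely positive maps on $d\times d$ matrices, so they have Kraus decompositions. Step 2 gives $\tr(\Phi_{k_1}\cdots\Phi_{k_r})=0$. This trace is the sum of $|\tr(K_1\cdots K_r)|^2$ over the Kraus operators $K_i$ of $\Phi_{k_i}$.

Let $\mathcal A$ be the linear span of all nonempty products of Kraus operators of the $\Phi_m$. It is closed under multiplication and consists of traceless matrices, so all its elements are nilpotent. By Engel's theorem they annihilate a common unit vector $\varphi\in\C^d$. For $X:=|\varphi\rangle\langle\varphi|$ we get
\[
\langle X,A^mX\rangle=\langle X,\Phi_mX\rangle=0\qquad(m\geq1).
\]

\smallskip
\emph{Step 4: this is impossible.} Put $f:=W_0^*X\in L^2$. It is nonzero, since $\langle\one,f\rangle=\langle e_0,X\rangle=\sqrt{p_1}$. The function $\gamma(t):=\int_0^{1-t}f(x)f(x+t)\,dx$ is continuous on $[0,1]$. By Step 3 and~\eqref{volterra},
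\[
\int_0^1t^{2m-1}\gamma(t)\,dt=0\qquad(m\geq1).
\]
Polynomials in $t^2$ are dense in $C[0,1]$, so $t\gamma(t)$ vanishes identically. By continuity $\|f\|^2=\gamma(0)=0$, a contradiction.
\end{proof}

\section{Tree networks}
\label{sectrees}

The example transfers to every network that contains a line without shortcuts.

\begin{prop}
\label{embedprop}
Suppose that a network has distinct parties $(a_n)_{n\in\Z}$ such that $a_m$ and $a_n$ have a common parent exactly when $|m-n|\leq1$. Then it carries a classical correlation which is not quantum.
\end{prop}

\begin{proof}
Put the descent correlation on the $a_n$ and trivial outcomes elsewhere. This is classical. Given a quantum model for it, discard everything sent to the other parties. Merge the common parents of $a_{n-1}$ and $a_n$ into one source, and absorb the remaining parents of each $a_n$ into its POVM. The result contradicts Theorem~\ref{mainthm}.
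\end{proof}

This covers, for instance, the networks with parties at the sites of $\Z^k$ and sources on the bonds. For trees the condition is also necessary.

\begin{thm}
\label{treethm}
For a network whose underlying undirected graph is a tree, the following are equivalent:
\begin{enumerate}
\item every classical correlation is quantum;
\item every classical correlation has a model in which each hidden variable takes finitely many values;
\item the tree contains no two-way infinite path.
\end{enumerate}
\end{thm}

\begin{proof}
We have already noted that (b) implies (a). In a tree, the parties along a two-way infinite path satisfy the hypothesis of Proposition~\ref{embedprop}, so (a) implies (c).

Assume (c). If the tree is infinite, K\H{o}nig's lemma gives a one-way infinite path, and all branches off this path are finite. We call the direction towards its infinite end \emph{forward}. If the tree is finite, forward means towards some fixed party; a tree without parties is trivial. In both cases each node has finitely many nodes behind it. So we can enumerate the sources in such a way that each comes after all those behind it.

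We make the variables finite in this order. Consider a source $s$ with variable $U_s$, and a child $b$ behind it. The other parents of $b$ have already been treated, so they have finitely many joint values. Let $s$ draw in advance an outcome of $b$ for each of these values, according to the response of $b$ given $U_s$. The party $b$ then only has to consult this table.

Let $U_s'$ consist of $o[s]$ and the tables for all such $b$. It takes finitely many values. We let $s$ emit only $U_s'$. Its forward child draws a value of $U_s$ from the conditional law given $U_s'$ and then responds as before. The law of the outcomes does not change. Each node is modified finitely often, so the procedure defines a model with finite variables and the same finite marginals.
\end{proof}

We do not know what happens for networks with cycles to which Proposition~\ref{embedprop} does not apply, such as a ladder that is infinite in one direction.

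\section{Hidden quantum Markov models}
\label{secchain}

We turn to the chain $\cdots\to0\to1\to2\to\cdots$, with finite outcome sets $O_t$. Every law $P$ of $(o[t])_{t\in\Z}$ is classical, because the hidden variable may carry the whole sequence~\cite[Section~7]{Fritz}. The chain has no first node, so a quantum model has to include the states on the edges. The following is the notion of~\cite{MBW}, without restrictions on dimension or time dependence.

\begin{defn}
A \textbf{hidden quantum Markov model} for $P$ consists of density operators $\rho_t$ on Hilbert spaces $\H_t$ and quantum instruments $(\Phi_t^a)_{a\in O_t}$ from $\H_t$ to $\H_{t+1}$, such that
\[
\sum_a\Phi_t^a(\rho_t)=\rho_{t+1},\qquad P(o[s]\ldots o[t])=\tr\Phi_t^{o[t]}\cdots\Phi_s^{o[s]}(\rho_s)\qquad(s\leq t).
\]
\end{defn}

Call a finite measure $\kappa$ on $\prod_tO_t$ \textbf{dominated} if it is absolutely continuous with respect to a product of a finite measure on the past $o[{<}t]$ and a finite measure on the future $o[{\geq}t]$. This does not depend on $t$, since one coordinate can always be dominated by counting measure and moved to the other side. A density vanishes almost everywhere on the set where one of its two marginal densities vanishes. So a dominated $\kappa$ is absolutely continuous with respect to the product $\kappa_{<t}\otimes\kappa_{\geq t}$ of its own marginals.

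\begin{thm}
\label{chainthm}
A process with finite outcome sets has a hidden quantum Markov model if and only if its law $P$ is dominated. If $P$ is also stationary, the model can be chosen independent of $t$.
\end{thm}

The model in the second half of the proof is the square-root encoding of~\cite{Gu,MAC,BTG}. Domination is what keeps its memory states inside a separable Hilbert space.

\begin{proof}
Suppose that a model is given. An event $C$ concerning finitely many outcomes before time $0$ leaves a subnormalized state $\rho(C)$ on $\H_0$. An event $C'$ concerning finitely many later outcomes defines an effect $E(C')$, and $P(C\times C')=\tr\rho(C)E(C')$.

Given $\eps>0$, choose a finite-rank spectral projection $Q$ of $\rho_0$ with $\tr(1-Q)\rho_0\leq\eps$ and $Q\leq M\rho_0$ for some $M<\infty$. Then
\[
\rho(C)\leq2Q\rho(C)Q+2(1-Q)\rho(C)(1-Q),\qquad Q\rho(C)Q\leq P(C)\,M\rho_0 .
\]
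Any event $F$ concerning finitely many outcomes is a finite union of sets $C_i\times C_i'$, where the $C_i$ partition the past. Summing over $i$ gives
\[
P(F)\leq2M\,(P_{<0}\otimes P_{\geq0})(F)+2\eps .
\]
By approximation this holds for all measurable $F$. As $\eps$ was arbitrary, $P$ is dominated.

Conversely, let $g_t(x,y)$ be the density of $P$ with respect to $P_{<t}\otimes P_{\geq t}$. In $\H_t:=L^2(P_{\geq t};\C)$, the function $\varphi_x:=\sqrt{g_t(x,\cdot)}$ is a unit vector for almost every past $x$. Put $\rho_t:=\int|\varphi_x\rangle\langle\varphi_x|\,dP_{<t}(x)$. Let $P(a|x)$ and $P(a|y)$ denote the probabilities of $o[t]=a$ given $o[{<}t]=x$ and given $o[{>}t]=y$, respectively. Define
\[
K_t^a:\H_t\to\H_{t+1},\qquad(K_t^a\varphi)(y):=\sqrt{P(a|y)}\,\varphi(ay).
\]
Then $\sum_a\|K_t^a\varphi\|^2=\|\varphi\|^2$, so these are the Kraus operators of an instrument. Both $g_t(x,ay)P(a|y)$ and $P(a|x)g_{t+1}(xa,y)$ are densities of $P$ with respect to $P_{<t}\otimes\text{counting}\otimes P_{>t}$. Hence
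\[
K_t^a\varphi_x=\sqrt{P(a|x)}\,\varphi_{xa}
\]
for almost every $x$. This gives both conditions of the definition. For stationary $P$, nothing in the construction depends on $t$.
\end{proof}

A stationary process is \textbf{totally ergodic} if it is ergodic under every positive power of the shift. It is \textbf{weak Bernoulli} if the total variation distance $\beta(n)$ between the law of $(o[{<}0],o[{\geq}n])$ and $P_{<0}\otimes P_{\geq n}$ tends to zero. The connection between this property and absolute continuity goes back to Ledrappier~\cite{Ledrappier} and Berbee~\cite{Berbee}; we include the short argument.

\begin{cor}
\label{wbcor}
A stationary and totally ergodic process with finitely many outcomes has a hidden quantum Markov model if and only if it is weak Bernoulli. If it is not, then it has total variation distance $1$ from every process with such a model.
\end{cor}

\begin{proof}
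Let $P'$ be the part of $P$ that is absolutely continuous with respect to $P_{<0}\otimes P_{\geq0}$. This is the largest dominated measure below $P$, so it is shift invariant. By ergodicity, $P'$ is either $P$ or zero. If it is zero, then $P$ is singular with respect to every dominated law. By Theorem~\ref{chainthm}, it remains to show that $P$ is dominated exactly when it is weak Bernoulli.

The law of $(o[{<}0],o[{\geq}n])$ is absolutely continuous with respect to $P_{<0}\otimes P_{\geq n}$ on an event of probability at least $1-\beta(n)$. The restriction of $P$ to this event is dominated, using counting measure on the $n$ missing coordinates. So $\beta(n)\to0$ implies $P'=P$.

Now let $P$ be dominated. By the Rokhlin--Sinai theorem~\cite{RS}, the past and future tail $\sigma$-algebras of a stationary finite-valued process agree up to null sets. An atom of this $\sigma$-algebra is invariant under some power of the shift. So the $\sigma$-algebra is either trivial or atomless. In the second case, partition the space into $k$ tail events of probability $1/k$, with versions $C_i$ in the past and $C_i'$ in the future. Then $\bigcup_iC_i\times C_i'$ has probability $1$ and product measure at most $1/k$. Since $k$ is arbitrary, this contradicts domination.

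Both tails are therefore trivial. Under $P_{<0}\otimes P_{\geq0}$, the conditional expectation of any integrable function given $(o[{<}{-n}],o[{\geq}n])$ then converges in $L^1$ to its mean. This follows from reverse martingale convergence for product functions, and by density in general. Applying it to $g_0$ gives $\beta(2n)\to0$, and $\beta$ is nonincreasing.
\end{proof}

For example, Smorodinsky~\cite{Smorodinsky} constructed a finite-valued factor of a sequence of independent, identically distributed variables which is not weak Bernoulli. By Corollary~\ref{wbcor}, it has no hidden quantum Markov model of any dimension.

\appendix

\section{Generalized Vandermonde determinants}

We use Descartes' rule of signs for real exponents. A nonzero real combination of $k$ distinct powers of $t$ has at most $k-1$ positive zeros. If it has $k-1$ of them, then its coefficients are nonzero and alternate in sign. The comparison argument below is standard in the theory of Descartes systems~\cite[Section~3.2]{BE}.

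\begin{lem}
\label{vandermonde}
Let $\mu_i=2/((2i-1)\pi)$, let $\beta_1>\cdots>\beta_k$, and put $\Delta_r:=\det(\mu_i^{\beta_j})_{i,j\leq r}$ with $\Delta_0:=1$. Suppose that $\ell>0$ and $\beta_j-\beta_k\geq(k-j)\ell$ for all $j<k$. Then $\Delta_{k-1}\neq0$ and
\[
\Delta_k/\Delta_{k-1}\geq\mu_k^{\beta_k}e^{-2k/\ell}.
\]
\end{lem}

\begin{proof}
The case $k=1$ is trivial. Descartes' rule gives $\Delta_{k-1}\neq0$. It also shows that for any exponents $0=\gamma_0<\gamma_1<\cdots<\gamma_{k-1}$ there is a unique function $F(t)=1+\sum_{r\geq1}\alpha_rt^{\gamma_r}$ vanishing at $\mu_1,\ldots,\mu_{k-1}$, and that $\alpha_r$ has the sign $(-1)^r$. Expanding $\Delta_k$ along its last row gives $\Delta_k/\Delta_{k-1}=\mu_k^{\beta_k}F(\mu_k)$, for the exponents $\gamma_r=\beta_{k-r}-\beta_k\geq r\ell$.

Lower one exponent $\gamma_r$ to a value that still exceeds $\gamma_{r-1}$, and call the new function $\tilde F$. Then $F-\tilde F$ is a combination of $k$ powers with the zeros $\mu_1,\ldots,\mu_{k-1}$. So it has no other positive zeros, and its coefficients alternate. In increasing order of exponents, the coefficient in position $r+1$ is $\alpha_r$. The first coefficient is therefore positive, and $F>\tilde F$ on $(0,\mu_{k-1})$.

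Lowering $\gamma_1,\gamma_2,\ldots$ in turn to $\ell,2\ell,\ldots$ shows that
\[
F(\mu_k)\geq\prod_{i<k}\big(1-(\mu_k/\mu_i)^\ell\big).
\]
We have $\mu_k/\mu_i\leq i/k\leq e^{-(k-i)/k}$. So the logarithm of the product is at least
\[
\sum_{r\geq1}\log\big(1-e^{-r\ell/k}\big)\geq\frac k\ell\int_0^\infty\log(1-e^{-x})\,dx=-\frac{\pi^2k}{6\ell}\geq-\frac{2k}\ell.\qedhere
\]
\end{proof}

\section{Limits of transfer operators}
\label{appultra}

Fix a free ultrafilter on the indices $\nu$. The \textbf{ultraproduct} of Hilbert spaces $\L^\nu$ consists of the bounded sequences $(x^\nu)$ with the inner product $\lim_\nu\langle x^\nu,y^\nu\rangle$, modulo null vectors. It is again a Hilbert space. A bounded sequence of operators $T^\nu$ induces an operator $T$ between ultraproducts, compatibly with sums, products and adjoints. Finitely many undefined terms do not matter.

Call a sequence $(T^\nu)$ with bounded Hilbert--Schmidt norms \textbf{tight} if for every $\eps>0$ there are operators $F^\nu$ of bounded rank with $\lim_\nu\|T^\nu-F^\nu\|_2\leq\eps$. Taking adjoints and adding bounded sequences of rank one preserve tightness.

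\begin{lem}
\label{ultralem}
Let the norms $\|T^\nu\|_2$ be bounded.
\begin{enumerate}
\item The operator $T$ is compact and $\sv_j(T)=\lim_\nu\sv_j(T^\nu)$. Hence $\|T\|_2\leq\lim_\nu\|T^\nu\|_2$.
\item If equality holds in this inequality, then $(T^\nu)$ is tight.
\item Suppose that $C^\nu:\L^\nu\to\L^\nu$ is a product of a fixed number of bounded sequences of operators, at least two of which are tight. Then $\tr C=\lim_\nu\tr C^\nu$.
\end{enumerate}
\end{lem}

\begin{proof}
Truncate the singular value decomposition of $T^\nu$ after $r$ terms. The error in operator norm is $O(r^{-1/2})$, uniformly in $\nu$. So the limits of the singular values and the classes of the singular vectors form a singular value decomposition of $T$, which is (a).

Under the hypothesis of (b), the squared Hilbert--Schmidt error of the truncation tends to $\sum_{j>r}\sv_j(T)^2$. This is small for large $r$.

For (c), replace two tight factors by approximants of bounded rank. This changes the traces by $O(\eps)$, both in the limit over $\nu$ and, by (a), in the ultraproduct. A bounded sequence of operators of bounded rank has the form $\sum_{i\leq r}x_i^\nu(y_i^\nu)^*$ with bounded vectors. Its trace $\sum_{i\leq r}\langle y_i^\nu,x_i^\nu\rangle$ passes to the limit by definition.
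\end{proof}

\end{document}
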